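# Warm-Start Actor-Critic: From Bias to Sub-optimality Gap by Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Warm-Start reinforcement learning (RL) improves a given policy through online updates that are only approximate. Wang, Lin and Zhang (2023) model the Actor-Critic (A-C) method as a perturbed Newton iteration. Their main theorem bounds the sub-optimality gap from below by a discounted sum of the initial gap and the past biases. We show that **this theorem is false as stated**, already with one state and two actions, so it has no proof at full strength. We then prove two corrected versions, each in a few lines. The first keeps the original bias and holds with equality, with substochastic matrices in place of stochastic ones. The second keeps the original transition matrices and restores a missing term. Both apply to every finite discounted Markov decision process and every learning algorithm. The qualitative conclusion survives for biases of any sign: the expected gap tends to zero if and only if the bias does. The same argument gives corrected forms of the accompanying upper bounds.

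## 1 Introduction

A policy trained offline is a natural starting point for online RL. If the online updates were exact policy iteration, they would be Newton steps for the Bellman equation, and a good start would converge very quickly (Puterman and Brumelle, 1979; Bertsekas, 2022). An A-C algorithm only approximates these steps, because it uses finitely many samples, rollout steps and gradient steps.

Wang, Lin and Zhang (2023), henceforth WLZ, study how the mean error of a step, called the bias, affects the gap to the optimal value. We take their main theorem to be the lower bound, Theorem 4.5, which is the only theorem in their main text. We also treat their upper bounds, Proposition 4.3 and Corollary 4.4. The question is the following.

> *What does the bias imply about the sub-optimality gap, and how little is needed to prove it?*

We answer it in two steps.

**(1) We show that the published lower bound has to be changed.** It fails for exact policy iteration. It also fails for WLZ's own sample-based algorithm under all of their assumptions. We therefore do not prove the printed statement.

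**(2) We prove corrected bounds by comparing value vectors entry by entry.** The value of an exact Newton step lies between one Bellman backup and the optimal value. This comparison is linear in the gap, so it passes through expectations. The corrected main theorem needs no concentration inequality, no regularity of the Jacobian, and no assumption on the Actor or the Critic.

*Table 1. The statements of WLZ and their counterparts here.*

| Statement in WLZ | Status | Here |
|---|---|---|
| Lower bound (Theorem 4.5) | False; two corrections hold | Proposition 2.1, Theorem 4.4 |
| A persistent bias prevents convergence | True for any signs, with a converse | Corollary 4.5 |
| One-step superlinear bound | True given the past; false for unconditional means of general perturbed iterates | Proposition 4.2, Appendix D |
| Unrolled bound in the unbiased case | True with a different, explicit constant | Proposition 4.3 |

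**Related Work.** **(Warm-Start RL)** The model and the form of the bounds come from WLZ. We know of no other proof or correction of their theorem. We neither use nor re-examine their estimates of the bias in terms of sample sizes and gradient steps.

**(Policy Iteration as Newton's Method)** Proposition 4.2 follows the Newton argument of Puterman and Brumelle (1979); see Gargiani et al. (2022) for finite problems. Proposition 4.3 uses the known fact that a policy greedy for a nearly optimal value is optimal (see Liu et al., 2023, Section 4.2).

**(Error Propagation)** Lemma 3.1 restates the classical fact that a policy iteration step dominates a value iteration step (Puterman, 1994, Section 6.4). Entrywise error propagation was developed by Munos (2003, 2007) and extended by Scherrer (2013). In particular, the proof of Theorem 4.4(b) is Munos's argument for approximate value iteration. Kim, Jang and Kim (2026, Proposition 6.4) give a similar scalar upper recursion for inexact policy improvement. Lee (2026, Lemma 6) uses state-by-state interpolation to obtain an exact linear recursion for Q-learning, a device close to the one in Theorem 4.4(a). Our contribution consists of the counterexamples and the corrected statements. The tools are standard, and we reprove them.

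## 2 Background

**Markov Decision Processes.** Fix a Markov decision process (MDP) with $n$ states, finitely many actions and discount factor $\gamma\in(0,1)$. A stationary, possibly randomized policy $\pi$ has reward vector $r_\pi$, transition matrix $P_\pi$ and value $v^\pi=(I-\gamma P_\pi)^{-1}r_\pi$.

Inequalities between vectors or matrices are entrywise, and $x^+$ is the entrywise positive part. We write $\|\cdot\|$ for the Euclidean norm and its operator norm. If $0\le x\le y$, then $\|x\|\le\|y\|$, and likewise for $\|\cdot\|_\infty$.

**Bellman Operator.** Let $T^\pi v=r_\pi+\gamma P_\pi v$ and $Tv=\max_\pi T^\pi v$. We use one textbook result (Puterman, 1994, Chapter 6): there is a policy $\pi^*$ whose value $v^*$ satisfies $v^*=Tv^*$ and $v^*\ge v^\pi$ for all $\pi$. Put $P_*=P_{\pi^*}$ and $J_*=I-\gamma P_*$.

### 2.1 Actor-Critic as a Perturbed Newton Iteration

Let $\hat\pi_0=\pi_0$ be the given warm-start policy. Let $\hat\pi_1,\hat\pi_2,\dots$ be any random sequence of policies, such as the output of an A-C algorithm. Write

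$$v_t=v^{\hat\pi_t},\qquad e_t=v^*-v_t\ge0,\qquad \mathcal F_t=\sigma(\hat\pi_0,\dots,\hat\pi_t).$$

Let $\tilde\pi_{t+1}$ be a deterministic policy greedy for $v_t$, with ties broken by a fixed rule, so that $T^{\tilde\pi_{t+1}}v_t=Tv_t$. Denote its value by $w_t$ and its transition matrix by $P_t$, and let $J_t=I-\gamma P_t$. Since $Tv_t-v_t=r_{\tilde\pi_{t+1}}-J_tv_t$, the vector $w_t$ is the Newton step from $v_t$:

$$w_t=v_t+J_t^{-1}(Tv_t-v_t),\qquad J_t^{-1}=\sum_{j\ge0}(\gamma P_t)^j\ge I. \tag{1}$$

The **perturbation** and the **bias** are

$$\mathcal E_t=w_t-v_{t+1},\qquad \mathcal B(t)=\mathbf E[\mathcal E_t]. \tag{2}$$

The sign and the Jacobian are those used in WLZ's proof of their theorem (their Appendix K). Their Section 4 uses other conventions, which our counterexample also covers.

**Expectations.** In Sections 3 and 4, $\mathbf E$ may be the conditional expectation given any fixed $\sigma$-algebra $\mathcal G$, provided it is also used in (2). Statements then hold almost surely. The trivial $\sigma$-algebra gives ordinary means, and $\mathcal G=\mathcal F_t$ conditions on the past. All random variables below are bounded.

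### 2.2 An Illustrative Example: the Published Bound Fails

Theorem 4.5 of WLZ asserts that

$$\big\|\mathbf E[e_{t+1}\mid\mathcal F_t]\big\|\ \ge\ \Big\|\gamma^{t+1}\bar P_{t+1}e_0+\sum_{i=1}^t\gamma^i\bar P_i\,\mathcal B(t-i)+\mathcal B(t)\Big\|. \tag{3}$$

Here $\bar P_i$ is the expectation of a product of $i$ policy transition matrices, so it is stochastic.

Take one state and two actions, with rewards $1$ and $0$. Every stochastic matrix is the number $1$, and every greedy policy is optimal. Hence $w_t=v^*$ and $\mathcal E_t=e_{t+1}$. At $t=0$, inequality (3) reads

$$\mathbf E[e_1]\ \ge\ \gamma e_0+\mathbf E[e_1].$$

This is false for every algorithm and every sub-optimal warm start.

The faulty step in WLZ's proof is the inequality $v_t-Tv_t\ge J_t^2(v_t-v^*)$. In this example it says $-(1-\gamma)e_t\ge-(1-\gamma)^2e_t$, which fails whenever $e_t>0$.

The failure does not depend on the choice $t=0$, on the sign convention, or on having one state.

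**Proposition 2.1 (Counterexamples).**

1. *There is an instance satisfying WLZ's Assumptions 3.1–3.3, 3.5 and 4.2 in which their sample-based A-C algorithm violates (3) at $t=1$. The violation persists if the biases are conditional, or are multiplied by any constant $c$ with $|c|\ge1$.*
2. *In every MDP with all $P_\pi$ irreducible, exact policy iteration from a sub-optimal policy violates (3) for all large $t$.*

The proof is in Appendix C.

## 3 Characterization of the Perturbation

The next gap exceeds the perturbation by at most a discounted average of the current gap.

**Lemma 3.1.** *For every $t\ge0$,*

$$0\ \le\ e_{t+1}-\mathcal E_t\ \le\ \gamma P_*e_t .$$

*Proof.* The middle term is $v^*-w_t$, which is nonnegative. Since $Tv_t\ge T^{\hat\pi_t}v_t=v_t$, equation (1) gives the first inequality in

$$w_t\ \ge\ Tv_t\ \ge\ T^{\pi^*}v_t\ =\ v^*-\gamma P_*e_t. \tag{4}$$

This is the upper bound. ∎

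The matrix $P_*$ is not random. Taking expectations therefore gives

$$0\ \le\ \mathbf E[e_{t+1}]-\mathcal B(t)\ \le\ \gamma P_*\mathbf E[e_t]. \tag{5}$$

## 4 The Impact of the Bias on Warm-Start Actor-Critic

### 4.1 Upper Bound on the Sub-optimality Gap

We first use WLZ's condition on the Jacobian. Only Proposition 4.2 needs it.

**Assumption 4.1.** There are constants $q\in(0,1)$, $M$ and $L_J$ such that $\|J_t^{-1}\|\le M$ and $\|J_t-J_*\|\le L_J\|e_t\|^q$ almost surely, for all $t\ge0$.

**Proposition 4.2 (One Step).** *Under Assumption 4.1, with $L=ML_J$,*

$$\|\mathbf E[e_{t+1}]\|\le L\,\mathbf E\big[\|e_t\|^{1+q}\big]+\|\mathcal B(t)\|.$$

For $\mathcal G=\mathcal F_t$, the first term equals $L\|\mathbf E[e_t]\|^{1+q}$. We then obtain the one-step inequality of WLZ's Proposition 4.3 and Corollary 4.4, with the same $L$ and with the bias in place of its upper estimate. For ordinary means, the expectation cannot in general be moved inside the power, whatever the constant (Appendix D).

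The next result holds for ordinary means as well, and needs no regularity. Suppose that some action is sub-optimal, since otherwise every gap is zero. Let $\Delta$ be the smallest positive value of

$$v^*(s)-r(s,a)-\gamma\sum_{s'}P(s'\mid s,a)\,v^*(s').$$

**Proposition 4.3 (Finite Time).** *For every $t\ge0$,*

$$\|\mathbf E[e_{t+1}]\|_\infty\le\gamma^{t+1}\|e_0\|_\infty\,\mathbb 1\{\gamma\|e_0\|_\infty\ge\Delta\}+\sum_{i=0}^t\gamma^i\|\mathcal B(t-i)^+\|_\infty. \tag{6}$$

*In particular, if all biases vanish, then for every $q>0$, with $L_*=\sqrt n\,(\gamma/\Delta)^q$,*

$$\|\mathbf E[e_{t+1}]\|\le L_*^{((1+q)^{t+1}-1)/q}\,\|e_0\|^{(1+q)^{t+1}}. \tag{7}$$

**The Role of the Warm Start.** Inequality (7) is WLZ's unrolled bound with $L_*$ in place of $ML_J$. Inequality (6) says more: if $\|e_0\|_\infty<\Delta/\gamma$, the initial gap drops out after one step and only the biases remain. Both propositions are proved in Appendix B.

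### 4.2 Lower Bound on the Sub-optimality Gap

By Section 2.2, a valid form of (3) cannot keep both the bias and the stochastic matrices. It can keep either one.

**Theorem 4.4 (Corrected Main Theorem).** *Consider any finite discounted MDP, any random sequence of policies starting from $\pi_0$, and any $t\ge0$.*

**(a) Original bias.** *There are $\mathcal G$-measurable matrices $K_1,\dots,K_{t+1}$ with $0\le K_i\le P_*^{\,i}$ such that*

$$\mathbf E[e_{t+1}]=\gamma^{t+1}K_{t+1}e_0+\sum_{i=1}^t\gamma^iK_i\,\mathcal B(t-i)+\mathcal B(t). \tag{8}$$

**(b) Original matrices.** *Let $W_0=I$ and $W_i=P_tP_{t-1}\cdots P_{t-i+1}$, and let $\mathcal R_k=\mathcal E_k-(w_k-Tv_k)$. Then*

$$\|\mathbf E[e_{t+1}]\|\ge\Big\|\Big(\gamma^{t+1}\mathbf E[W_{t+1}]\,e_0+\sum_{i=0}^t\gamma^i\,\mathbf E[W_i\mathcal R_{t-i}]\Big)^{+}\Big\|. \tag{9}$$

The proof is in Appendix A.

**What Has Changed.** Part (a) is the formula in (3), now an equality of vectors. Like the $\bar P_i$, the matrices $K_i$ depend on $t$ and on the algorithm. The content of (a) lies in the bounds $0\le K_i\le P_*^{\,i}$: an old error may propagate, but a Newton step may also erase it.

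Part (b) identifies the term missing from (3). It is $w_k-Tv_k\ge0$, the advantage of a Newton step over one Bellman backup. Part (b) also keeps dependent factors inside one expectation. It takes a positive part because $x\ge y$ alone does not imply $\|x\|\ge\|y\|$.

**Corollary 4.5 (The Bias Decides Convergence).** *For every $t\ge0$,*

$$\|\mathbf E[e_{t+1}]\|\ge\|\mathcal B(t)^+\|. \tag{10}$$

*Whatever the signs of the biases,*

$$\limsup_{t\to\infty}\|\mathcal B(t)\|_\infty\ \le\ \limsup_{t\to\infty}\|\mathbf E[e_t]\|_\infty\ \le\ \frac1{1-\gamma}\limsup_{t\to\infty}\|\mathcal B(t)\|_\infty. \tag{11}$$

*Hence $\mathbf E[e_t]\to0$ if and only if $\mathcal B(t)\to0$.*

**Error Floor.** For positive biases, (10) is exactly the conclusion that WLZ draw from their theorem. Inequality (11) covers biases of changing sign and determines the limiting gap up to a factor $1/(1-\gamma)$.

*Remark.* In the example of Section 2.2, both (9) and (10) are equalities. There the initial gap and the biases can take arbitrary values in $[0,1/(1-\gamma)]$. So no general lower bound can add to (10) a strictly positive contribution from the warm start or from earlier biases.

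## 5 Conclusion

The published lower bound for Warm-Start A-C is false because it ignores how much a Newton step can gain over a Bellman backup. Once this gain is accounted for, the propagation formula follows from a classical monotonicity inequality and holds for every algorithm. A good warm start shortens the transient, and the bias alone decides whether the expected gap vanishes. Bounding the bias of a particular Actor and Critic is a separate problem, which we have not addressed.

# Appendix

## A Proof of Theorem 4.4 and Corollary 4.5

Write $x_k=\mathbf E[e_k]$, so that $x_0=e_0$.

**Part (a).** By (5), each entry of $x_{k+1}-\mathcal B(k)$ is a fraction in $[0,1]$ of the corresponding entry of $\gamma P_*x_k$. Let $D_k$ be the diagonal matrix of these fractions, with $0/0=0$. Then

$$x_{k+1}=\gamma D_kP_*x_k+\mathcal B(k).$$

Unrolling gives (8) with $K_i=(D_tP_*)\cdots(D_{t-i+1}P_*)$. Each factor lies between $0$ and $P_*$, so $0\le K_i\le P_*^{\,i}$. ∎

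**Part (b).** We have $v^*\ge T^{\tilde\pi_{k+1}}v^*=Tv_k+\gamma P_ke_k$. Subtracting $v_{k+1}$ and using $\mathcal R_k=Tv_k-v_{k+1}$ gives $e_{k+1}\ge\gamma P_ke_k+\mathcal R_k$. Since $P_k\ge0$, this unrolls to

$$e_{t+1}\ge\gamma^{t+1}W_{t+1}e_0+\sum_{i=0}^t\gamma^iW_i\mathcal R_{t-i}.$$

Take expectations. Since $x_{t+1}\ge0$, it dominates the positive part of the resulting right side. Taking norms gives (9). ∎

**Corollary 4.5.** By (5) and $x_{t+1}\ge0$, we have $x_{t+1}\ge\mathcal B(t)^+$, which gives (10). The same two facts give

$$-\gamma P_*x_t\le\mathcal B(t)\le x_{t+1},\qquad 0\le x_{t+1}\le\gamma P_*x_t+\mathcal B(t)^+. \tag{12}$$

Let $g=\limsup\|x_t\|_\infty$ and $b=\limsup\|\mathcal B(t)\|_\infty$, both of which are finite. The first part of (12) gives $b\le g$. The second gives $g\le\gamma g+b$. ∎

## B Proof of Propositions 4.2 and 4.3

Let $\delta_t=v^*-T^{\tilde\pi_{t+1}}v^*=J_t(v^*-w_t)$. Since $T^{\tilde\pi_{t+1}}v^*=Tv_t+\gamma P_te_t$, inequality (4) gives

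$$0\le\delta_t\le\gamma(P_*-P_t)e_t=(J_t-J_*)e_t. \tag{13}$$

**Proposition 4.2.** Multiplying (13) by $J_t^{-1}\ge0$ gives

$$0\le v^*-w_t\le J_t^{-1}(J_t-J_*)e_t.$$

Hence $\|v^*-w_t\|\le L\|e_t\|^{1+q}$. Now take norms in $\mathbf E[e_{t+1}]=\mathbf E[v^*-w_t]+\mathcal B(t)$ and apply the triangle and Jensen inequalities. ∎

**Proposition 4.3.** The policy $\tilde\pi_1$ is deterministic, so each entry of $\delta_0$ is either $0$ or at least $\Delta$. By (13), each entry is at most $\gamma\|e_0\|_\infty$. If $\gamma\|e_0\|_\infty<\Delta$, it follows that $\delta_0=0$ and $w_0=v^*$. Together with (4), this shows

$$\|v^*-w_0\|_\infty\le\gamma\|e_0\|_\infty\,\mathbb 1\{\gamma\|e_0\|_\infty\ge\Delta\}.$$

For the first step, use $0\le x_1\le(v^*-w_0)+\mathcal B(0)^+$. For later steps, use $\|x_{k+1}\|_\infty\le\gamma\|x_k\|_\infty+\|\mathcal B(k)^+\|_\infty$, which follows from (12). This proves (6).

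For (7), put $p=(1+q)^{t+1}-1$, so that $p\ge q$. The indicator in (6) is at most $(\gamma\|e_0\|/\Delta)^p$. Therefore

$$\|x_{t+1}\|\le\sqrt n\,(\gamma/\Delta)^p\|e_0\|^{1+p}\le L_*^{p/q}\|e_0\|^{1+p}.\qquad∎$$

## C Proof of Proposition 2.1

**Part 1.** Use the one-state MDP of Section 2.2 with $\gamma=1/2$. The Actor plays the rewarding action with probability $\frac12+\frac14\sin\theta$ and starts from $\theta=0$. Its gap is $1-\frac12\sin\theta$, so $e_0=1$. The Critic has one-hot features, and its parameter $\omega$ is projected onto the ball of radius $4$ in $\mathbb R^2$.

WLZ's assumptions hold:

- *Assumption 3.1 (the Critic's target is representable).* A Bellman backup maps the ball into itself, since the image of a point has norm at most $1+\frac12\cdot4\sqrt2<4$.
- *Assumption 3.2 (features).* The features have norm $1$, and their second-moment matrix has eigenvalues at least $1/4$.
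- *Assumption 3.3 (rewards and mixing).* Rewards are bounded. Under a fixed policy the state-action pairs are independent, so the spectral gap is $1$.
- *Assumption 3.5 (smooth policy).* The first two derivatives of each action probability are at most $1/4$ in absolute value.
- *Assumption 4.2 (Jacobian).* Every Jacobian equals $1/2$, whichever policy defines it.

An Actor update consists of at most $N_a$ gradient steps of size $\alpha$. Each step adds to $\theta$ the product of $\alpha$ and a sample average of $Q_\omega(s,a)\nabla_\theta\pi_\theta(a\mid s)$. Since $|Q_\omega|\le4$, each step moves $\theta$ by at most $\alpha$, whatever the Critic returns.

Choose $0<\alpha\le1/(20N_a)$. Then $|\theta|\le1/10$ during the first two updates, so $e_1,e_2\in[0.95,1.05]$ on every sample path. Since $\mathcal E_k=e_{k+1}$, the biases $\mathcal B(0)$ and $\mathcal B(1)$ lie in the same interval, with or without conditioning.

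At $t=1$, the left side of (3) is at most $1.05$. With the biases multiplied by $c$, the right side is

$$\Big|\tfrac14+c\big(\tfrac12\mathcal B(0)+\mathcal B(1)\big)\Big|\ \ge\ 1.425-0.25\ =\ 1.175.$$

So (3) fails. In this MDP, the convention of WLZ's Appendix K corresponds to $c=1$. The recursion in their Section 4 corresponds to $c=-1$, and their closed formula for the perturbation in that section corresponds to $c=-2$.

**Part 2.** Exact policy iteration has zero bias, so $\|e_t\|_\infty\le\gamma^t\|e_0\|_\infty$ by Lemma 3.1. Apply (6) from a time at which $\gamma\|e_t\|_\infty<\Delta$. It shows that all later gaps are zero, so the left side of (3) eventually vanishes.

An irreducible stochastic matrix has no zero column. It therefore maps nonzero nonnegative vectors to nonzero nonnegative vectors. The right side of (3), which is $\gamma^{t+1}\|\bar P_{t+1}e_0\|$, is thus positive for every $t$. ∎

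## D Unbiased Perturbations with Linear Convergence

We show that Assumption 4.1 and zero bias do not imply $\|\mathbf E[e_{t+1}]\|\le L\|\mathbf E[e_t]\|^{1+q}$ for ordinary means, for any $L$ and any $q>0$. The example is a perturbed Newton iteration, which is the setting of WLZ's derivation. We do not claim that their particular gradient Actor generates it.

Take two states, $\gamma=1/2$, and the following three actions. The law of the next state depends only on the action.

| Action | Rewards in the two states | Law of the next state | Value of always playing it |
|---|---|---|---|
| 1 | $(0,0)$ | $(3/4,1/4)$ | $(0,0)=v^*$ |
| 2 | $-(11,3)$ | $(1/4,3/4)$ | $-(16,8)$ |
| 3 | $-(88,24)$ | $(1/4,3/4)$ | $-(128,64)$ |

Let $\pi^{(j)}$ always play action $j$. At the value of $\pi^{(3)}$, the three actions have backups $-(56,56)$, $-(51,43)$ and $-(128,64)$. The greedy policy there is $\pi^{(2)}$. At $v^*$, the greedy policy is $\pi^{(1)}$.

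Start from $\pi^{(3)}$. At each step, stay there with probability $1/8$, and otherwise move to $\pi^{(1)}$ forever. Since

$$\tfrac18v^{\pi^{(3)}}+\tfrac78v^{\pi^{(1)}}=v^{\pi^{(2)}},$$

we have $\mathbf E[\mathcal E_t\mid\mathcal F_t]=0$ for all $t$. Assumption 4.1 holds because only two policies are visited and $J_t=J_*$ at the optimal one.

However, $\mathbf E[e_t]=8^{-t}e_0$, so

$$\frac{\|\mathbf E[e_{t+1}]\|}{\|\mathbf E[e_t]\|^{1+q}}=\frac{8^{qt-1}}{\|e_0\|^q}\longrightarrow\infty.$$

WLZ's derivation (their Appendix J) replaces the expectation of the product of $J_t^{-1}(J_t-J_*)$ and $e_t$ by the product of their expectations. These two factors are dependent.
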